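# Sparsity Lowers the Penalty Threshold of ADMM for Training Fault Tolerant RBF Networks and Selecting Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the penalty parameter $\rho$ must be when ADMM trains a fault tolerant RBF network and selects $K$ of $M$ candidate centers. Existing global convergence theorems require $\rho>L$, where $L$ is the largest eigenvalue of the Hessian. We prove linear convergence from every initial point when
$$\rho>\rho_*=\tfrac12\left(\sqrt{\ell^2+8\ell L}-\ell\right),$$
where $\ell$ is the largest $2K$-sparse eigenvalue. The required penalty drops from order $M$ to order $\sqrt{KM}$, with no incoherence assumption. For every $\ell\le L$ and $K\ge2$, the value $\rho_*$ is the exact threshold over regularizers with $K$-sparse domain. For hard thresholding itself, we construct RBF networks on which ADMM fails at $\rho=\frac12\sqrt{KM}$, so the order is optimal. We also treat the minimax concave penalty and general smooth convex losses.

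## I. Introduction

Training a radial basis function (RBF) network involves choosing centers and fitting weights. Wang, Leung, So, Feng and Han [1] perform both tasks at once, under weight noise and open weight faults, by the alternating direction method of multipliers (ADMM). Their ADMM-HT keeps $K$ centers by hard thresholding, and their ADMM-MCP uses the minimax concave penalty. Their main theorem gives convergence of both methods for $\rho>\max\{2L^2/a,L\}$. Here $L$ is the Lipschitz constant of the loss gradient, and $a$ is a strong convexity modulus of the Lagrangian in the weights.

General theories of nonconvex splitting appear in [2], [3]. The best bound we know is due to Themelis and Patrinos [4]. For a convex loss it is $\rho>L$, and it is tight when nothing is assumed about the regularizer.

This bound is costly for RBF networks. Gaussian features are strongly correlated, so $L$ grows linearly with the number $M$ of candidates. A large $\rho$ also weakens the conclusion, since the set of fixed points grows with $\rho$ [5], [6]. For iterative hard thresholding, $L$ can be replaced by the largest $2K$-sparse eigenvalue $\ell$ [7, Theorem 3.6], because each step is $2K$-sparse. That argument does not apply to ADMM, whose weight and multiplier steps are dense.

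Other analyses of ADMM-type methods use a linearized scheme under restricted isometry [8], assume restricted strong convexity [9], are local [10], or send the penalty to infinity [11]. We keep the iteration of [1] unchanged. Our contributions are as follows.

(i) ADMM-HT converges linearly from every initial point when $\rho>\rho_*$, where $\rho_*\le L$ and $\rho_*<\sqrt{2\ell L}$. The same holds for ADMM-MCP, with $K$ given by an explicit bound.

(ii) The threshold $\rho_*$ is exact over regularizers with $K$-sparse domain.

(iii) For ADMM-HT on RBF networks, the worst-case threshold has order $\sqrt{KM}$. In particular, no constant multiple of $\ell$ suffices.

(iv) For general smooth convex losses, $\rho>\rho_*+3\ell$ ensures that all limit points are stationary.

The main tool is a merit function containing the mean and variance of past sparse iterates. Filtered iterates are familiar in control-theoretic analyses [12], and exponential averaging is part of the algorithm in [13]. Here averaging occurs only in the proof. The passage from descent to convergence follows [14], and the rate argument follows the error bound method of [15].

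Section II gives the background, and Section III constructs the merit function. Section IV proves convergence, Section V proves the lower bounds, and Section VI concludes.

## II. Background

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. A vector is $j$-sparse if it has at most $j$ nonzero entries. For a symmetric, possibly indefinite, matrix $Q$, write $Q[v]=v^TQv$. The limiting subdifferential is $\partial$. The letter $C$ denotes positive constants independent of the iteration index.

### B. RBF networks under concurrent faults

Given samples $(x_i,y_i)_{i=1}^N$, candidate centers $\hat x_1,\dots,\hat x_M$ and a width $s>0$, let $A_{ij}=\exp(-\|x_i-\hat x_j\|^2/s)$. Let $P_\beta<1$ be the open fault probability and $\sigma_b^2$ the noise variance, with $P_\beta+\sigma_b^2>0$. Up to a constant, the loss in [1] is
$$\psi(w)=\tfrac12H[w]-b^Tw,\tag{1}$$
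where
$$H=\tfrac2N\left((1-P_\beta)A^TA+(P_\beta+\sigma_b^2)\operatorname{diag}(A^TA)\right),\qquad b=\tfrac2NA^Ty.$$

Let $L_j$ be the maximum of $H[v]$ over $j$-sparse unit vectors, and let $\mu>0$ be the smallest eigenvalue of $H$. Gershgorin's theorem gives
$$L_j\le2(j+\sigma_b^2).\tag{2}$$
On a fixed bounded input domain and at a fixed width, all $A_{ij}\ge a_0$ for some $a_0>0$. Then $L_M\ge H[\mathbf 1]/M\ge2(1-P_\beta)a_0^2M$.

Unless RBF networks are specified, $H$ below is any positive definite matrix and $b$ is any vector.

### C. ADMM

Let $g:\mathbb R^M\to[0,\infty]$ be proper and lower semicontinuous. Put $F=\psi+g$ and
$$\mathcal P(z)=\operatorname*{argmin}_u\left\{g(u)+\tfrac\rho2\|u-z\|^2\right\},$$
$$\mathcal L(w,u,\upsilon)=\psi(w)+g(u)+\upsilon^T(u-w)+\tfrac\rho2\|u-w\|^2.$$
From any $(w^0,\upsilon^0)$, ADMM computes
$$\begin{aligned}
u^{k+1}&\in\mathcal P(z^k),\qquad z^k=w^k-\upsilon^k/\rho,\\
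w^{k+1}&=\operatorname*{argmin}_w\mathcal L(w,u^{k+1},\upsilon^k),\\
\upsilon^{k+1}&=\upsilon^k+\rho(u^{k+1}-w^{k+1}).
\end{aligned}\tag{3}$$
As in [5], [6], a point $u$ is *$\rho$-stationary* if $u\in\mathcal P(u-\nabla\psi(u)/\rho)$. This implies $0\in\partial F(u)$.

In ADMM-HT, $g$ is the indicator of the $K$-sparse vectors, and $\mathcal P$ keeps $K$ entries of largest magnitude.

In ADMM-MCP, $g$ is $P_{\lambda,\gamma}(u)=\sum_i\int_0^{|u_i|}(\lambda-t/\gamma)_+\,dt$. The unified approximate update in [1], with $\gamma>1$, is also an instance of (3), namely with $g=\rho P_{\lambda,\gamma}$. In both versions, each $u\in\mathcal P(z)$ has $u_i$ between $0$ and $z_i$, and $u_i=0$ when $|z_i|<\tau$, where
$$\tau=\begin{cases}\lambda\min\{1/\rho,\sqrt{\gamma/\rho}\}&\text{for the exact update},\\ \lambda&\text{for the unified update}.\end{cases}\tag{4}$$

We call $\mathcal P$ *polyhedral* if its graph is a finite union of closed convex polyhedra. This holds for hard thresholding, both MCP updates, and projection onto a finite set.

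## III. Development of the Merit Function

Fix $K\ge1$ and numbers $0<\ell\le L$ with $L_{2K}\le\ell$ and $L_M\le L$. Let $\rho_*=\rho_*(\ell,L)$ be the positive root of
$$\rho^2+\ell\rho=2\ell L.$$
Then $\sqrt{\ell L}\le\rho_*<\sqrt{2\ell L}$. Also $\rho_*\le L$, with equality only when $\ell=L$.

Dividing $\psi,g,\upsilon^k,\ell,L$ by $\rho$ leaves $w^k,u^k,z^k$ unchanged. **In this section and in all proofs, we therefore normalize to $\rho=1$.** The inequality $\rho>\rho_*$ becomes $\ell(2L-1)<1$.

### A. Change of the Lagrangian

The last two updates in (3) give
$$\upsilon^k=\nabla\psi(w^k),\qquad k\ge1.\tag{5}$$
Put $d^k=w^k-w^{k-1}$. For $k\ge2$, it follows that
$$u^k-w^k=Hd^k,\qquad u^k-w^{k-1}=(I+H)d^k.\tag{6}$$
By (5), $\mathcal L(w^k,u,\upsilon^k)=F(u)+\frac12(I-H)[u-w^k]$, and $u^{k+1}$ minimizes this function. Write $\mathcal L_k=\mathcal L(w^k,u^k,\upsilon^k)$. Comparing $u^{k+1}$ with $u^k$ gives
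$$\begin{aligned}\mathcal L_{k+1}-\mathcal L_k&\le\tfrac12(I-H)[Hd^{k+1}]-\tfrac12(I-H)[(I+H)d^{k+1}]\\&=-\tfrac12\Phi[d^{k+1}],\qquad\text{where }\Phi=(I-H)(I+2H).\end{aligned}\tag{7}$$
When $H\prec I$, this recovers the descent property of [4]. In our range, $\Phi$ can be indefinite. It is still positive on sparse vectors.

**Lemma 1.** *Suppose that $\rho>\rho_*$, or that $\rho=\rho_*$ and $\ell<L$. There is $\varepsilon>0$ such that $\Phi[v]\ge\varepsilon\|v\|^2$ for every $2K$-sparse $v$.*

**Proof:** For a $2K$-sparse unit vector,
$$\Phi[v]=\big(1-(2L-1)H[v]\big)+2\big(H(LI-H)\big)[v].$$
Both terms are nonnegative. The first can vanish only if $\rho=\rho_*$ and $H[v]=\ell$. Since $H\succ0$, the second vanishes only if $Hv=Lv$. Both vanishing would force $\rho=\rho_*$ and $\ell=L$, which is excluded. Compactness gives $\varepsilon$. $\blacksquare$

### B. Averaging the sparse iterates

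The vector $d^k$ is dense, so Lemma 1 does not apply to it. We will replace it by the increment of an average of sparse vectors.

Assume the hypothesis of Lemma 1, and suppose that $u^k$ is $K$-sparse for all $k\ge k_0\ge2$. Define auxiliary random vectors by $U_{k_0}=u^{k_0}$, letting $U_{k+1}$ equal $U_k$ or $u^{k+1}$ according to an independent fair coin. Set
$$m^k=\mathbb EU_k,\qquad c^k=u^k-m^k,\qquad V_k(Q)=\mathbb E\,Q[U_k-m^k].$$
Since $m^{k+1}=(m^k+u^{k+1})/2$, we have
$$c^{k+1}=m^{k+1}-m^k,\qquad V_{k+1}(Q)=\tfrac12V_k(Q)+Q[c^{k+1}].\tag{8}$$
In particular, $\|c^k\|^2\le V_k(I)$.

If $U_k'$ is an independent copy of $U_k$, then $V_k(Q)=\frac12\mathbb E\,Q[U_k-U_k']$. Both $U_k-U_k'$ and $u^k-U_k$ are $2K$-sparse. Lemma 1 therefore gives
$$V_k(\Phi)\ge\varepsilon V_k(I),\qquad \Phi[c^k]+V_k(\Phi)=\mathbb E\,\Phi[u^k-U_k]\ge0.\tag{9}$$

Our merit function and residual are
$$E_k=\mathcal L_k+\tfrac12(I+2H)[m^k-w^k]+\tfrac14V_k(\Phi),\qquad \Delta_k=\big(V_k(I)+\|d^k\|^2\big)^{1/2}.\tag{10}$$

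## IV. Analysis of Global Convergence

### A. Main theorem

**Theorem 1.** *Let $\psi$ have the form (1), with $H\succ0$, $L_{2K}\le\ell\le L$ and $L_M\le L$. Suppose that $\rho>\rho_*(\ell,L)$, or that $\rho=\rho_*(\ell,L)$ and $\ell<L$. Consider any sequence generated by (3) for which $u^k$ is eventually $K$-sparse.*

*(a) The sequence is bounded, $u^k-w^k\to0$, and every limit point of $u^k$ is $\rho$-stationary.*

*(b) If $g$ is semi-algebraic, then $(w^k,u^k,\upsilon^k)$ converges to a point $(u^*,u^*,\nabla\psi(u^*))$.*

*(c) If $\mathcal P$ is polyhedral, then it converges to such a point with error at most $Cq^k$, for some $q<1$.*

The sparsity hypothesis is automatic when the domain of $g$ consists of $K$-sparse vectors. Corollary 2 verifies it for MCP. The proof rests on four propositions, each under the hypotheses of Theorem 1 and for $k\ge k_0$.

**Proposition 1 (Sufficient decrease).** *With $\tau_1=\min\{\varepsilon/12,1/2\}$, we have $E_{k+1}\le E_k-\tau_1\Delta_{k+1}^2$.*

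**Proof:** Write $d=d^{k+1}$ and $c=c^{k+1}$. By (6) and (8),
$$m^{k+1}-w^{k+1}=Hd-c,\qquad m^k-w^k=(I+H)d-2c.$$
For scalars $h,d,c$,
$$(hd-c)^2-((1+h)d-2c)^2=(1-h)(d^2-c^2)-(2+h)(d-c)^2,$$
since both sides equal $-(1+2h)d^2+(4+2h)cd-3c^2$. Multiply by $1+2h$ and sum over an orthonormal eigenbasis of $H$. As $(1+2h)(2+h)\ge2$ for $h\ge0$,
$$(I+2H)[m^{k+1}-w^{k+1}]-(I+2H)[m^k-w^k]\le\Phi[d]-\Phi[c]-2\|d-c\|^2.$$
Adding half of this to (7) cancels $\Phi[d]$. By (8) and (9),
$$\begin{aligned}E_{k+1}-E_k&\le-\tfrac12\Phi[c]-\|d-c\|^2+\tfrac14\big(V_{k+1}(\Phi)-V_k(\Phi)\big)\\&=-\tfrac14V_{k+1}(\Phi)-\|d-c\|^2\\&\le-\tfrac\varepsilon4V_{k+1}(I)-\|d-c\|^2.\end{aligned}$$
Finally, $\|d\|^2\le2\|c\|^2+2\|d-c\|^2$ gives $\Delta_{k+1}^2\le3V_{k+1}(I)+2\|d-c\|^2$. $\blacksquare$

**Proposition 2 (Boundedness).** *We have $F(u^k)\le E_k\le F(u^k)+C\Delta_k^2$. The iterates are bounded, $\Delta_k\to0$, and $E_k$ and $F(u^k)$ have a common finite limit $F^*$.*

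**Proof:** Put $c=c^k$ and $r=m^k-w^k$. Then
$$E_k-F(u^k)=\tfrac12(I-H)[c+r]+\tfrac12(I+2H)[r]+\tfrac14V_k(\Phi).$$
The upper bound follows from $r=Hd^k-c$ and $\|c\|^2\le V_k(I)$.

For the lower bound, complete the square in each eigendirection:
$$(1-h)(c+r)^2+(1+2h)r^2=(2+h)\Big(r+\frac{1-h}{2+h}c\Big)^2+\frac{(1-h)(1+2h)}{2+h}c^2.$$
Moreover,
$$\frac{(1-h)(1+2h)}{2+h}-\frac{(1-h)(1+2h)}3=\frac{(1-h)^2(1+2h)}{3(2+h)}\ge0.$$
Thus (9) gives
$$E_k-F(u^k)\ge\tfrac16\Phi[c]+\tfrac14V_k(\Phi)\ge\tfrac1{12}V_k(\Phi)\ge0.$$

The function $F$ is coercive and bounded below. By Proposition 1, $F(u^k)\le E_{k_0}$, the sequence $E_k$ converges, and $\sum\Delta_k^2<\infty$. Hence $u^k$ is bounded. Equations (5) and (6) then bound $w^k$ and $\upsilon^k$. $\blacksquare$

**Proposition 3 (Subgradient bound).** *The vector $\eta^k=(H^2-I)d^k$ satisfies*
$$u^k\in\mathcal P(u^k-\nabla\psi(u^k)+\eta^k),\qquad\eta^k\in\partial F(u^k),\qquad\|\eta^k\|\le C\Delta_k.$$

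**Proof:** By (5) and (6),
$$z^{k-1}-u^k+\nabla\psi(u^k)=(H-I)(u^k-w^{k-1})=\eta^k.$$
Now use $u^k\in\mathcal P(z^{k-1})$ and its optimality condition $z^{k-1}-u^k\in\partial g(u^k)$. $\blacksquare$

**Proposition 4 (Continuity).** *Every limit point $\bar u$ of $u^k$ is $\rho$-stationary and satisfies $F(\bar u)=F^*$.*

**Proof:** Along a subsequence with $u^k\to\bar u$, we have $z^{k-1}\to\bar u-\nabla\psi(\bar u)$. For every $v$,
$$g(u^k)+\tfrac12\|u^k-z^{k-1}\|^2\le g(v)+\tfrac12\|v-z^{k-1}\|^2.$$
Lower semicontinuity gives stationarity. Taking $v=\bar u$ gives $\limsup g(u^k)\le g(\bar u)$, so $F(u^k)\to F(\bar u)$ along the subsequence. $\blacksquare$

We also use two published results.

**Lemma 2 (Łojasiewicz inequality [14], [16]).** *Let $F$ be proper, lower semicontinuous and semi-algebraic, with $0\in\partial F(\bar u)$. There are $\theta\in[1/2,1)$ and $C,\delta>0$ such that*
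$$(F(u)-F(\bar u))^\theta\le C\operatorname{dist}(0,\partial F(u))$$
*whenever $\|u-\bar u\|<\delta$ and $0<F(u)-F(\bar u)<\delta$.*

**Lemma 3 (Hoffman's bound [17]).** *Let $\mathcal G\subset\mathbb R^M\times\mathbb R^M$ be a polyhedron whose slice $X=\{x:(x,0)\in\mathcal G\}$ is nonempty. There is $C$ such that $\operatorname{dist}(u,X)\le C\|\eta\|$ for all $(u,\eta)\in\mathcal G$.*

**Proof of Theorem 1:** Part (a) follows from (6) and Propositions 2 and 4. Put $R_k=E_k-F^*\ge0$. If some $R_k$ vanishes, Proposition 1 shows that the sequence is eventually constant. So assume $R_k>0$ for all $k$.

*(b)* Cover the compact set of limit points by finitely many neighborhoods from Lemma 2, and take the largest exponent $\theta$. For large $k$, Propositions 2–4 give
$$R_k^\theta\le(F(u^k)-F^*)_+^\theta+C\Delta_k^{2\theta}\le C\Delta_k.$$
Concavity and Proposition 1 now give
$$R_k^{1-\theta}-R_{k+1}^{1-\theta}\ge(1-\theta)R_k^{-\theta}\tau_1\Delta_{k+1}^2\ge\frac{\Delta_{k+1}^2}{C\Delta_k}\ge\frac{2\Delta_{k+1}-\Delta_k}{C}.$$
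Summation yields $\sum\Delta_k<\infty$. Thus $w^k$ converges, and (5) and (6) give the other limits.

*(c)* The set $\mathcal G=\{(u,\eta):u\in\mathcal P(u-\nabla\psi(u)+\eta)\}$ is a finite union of polyhedra. For $(u,\eta)\in\mathcal G$ and any $v$, the definition of $\mathcal P$ and convexity of $\psi$ give
$$F(u)\le F(v)+\tfrac12\|v-u\|^2+\|\eta\|\,\|v-u\|.\tag{11}$$

For large $k$, the pair $(u^k,\eta^k)$ lies in one of these polyhedra that is visited infinitely often. The slice $X$ of such a polyhedron contains a limit point of $u^k$. By (11), $|F(x)-F(x')|\le\frac12\|x-x'\|^2$ on $X$. Since $X$ is convex, subdividing segments shows that $F$ is constant on $X$. Its value is $F^*$ by Proposition 4.

Apply (11) with $v$ the point of $X$ nearest to $u^k$. Lemma 3 gives $F(u^k)-F^*\le C\|\eta^k\|^2$. Hence, for large $k$,
$$R_{k+1}\le C\Delta_{k+1}^2\le(C/\tau_1)(R_k-R_{k+1}).$$
So $R_k$ decays geometrically, and so does $\|d^{k+1}\|^2\le R_k/\tau_1$. Equations (5) and (6) complete the proof. $\blacksquare$

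### B. ADMM-HT and ADMM-MCP

**Corollary 1.** *If $\rho>\rho_*(L_{2K},L_M)$, then ADMM-HT converges linearly from every initial point, under any tie-breaking rule. Its limit is a $\rho$-stationary strict local minimizer. For every RBF training set, it suffices that*
$$\rho\ge\sqrt{8(2K+\sigma_b^2)(M+\sigma_b^2)}.\tag{12}$$

**Proof:** Convergence follows from Theorem 1(c). If $u^*$ has fewer than $K$ nonzero entries, stationarity forces $\nabla\psi(u^*)=0$, so $u^*$ is the unique global minimizer. Otherwise the gradient vanishes on the support of $u^*$, and all nearby $K$-sparse vectors share that support. Strict convexity gives strict local minimality. Condition (12) follows from (2) and $\rho_*<\sqrt{2\ell L}$. $\blacksquare$

An RBF Hessian has positive entries, so its top eigenvalue is simple and its top eigenvector has full support. Thus $L_{2K}<L_M$ whenever $2K<M$. In that case Corollary 1 strictly enlarges the range $\rho>L_M$ for every training set.

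For both HT and MCP, $(u^{k+1})^T(z^k-u^{k+1})\ge0$. With $\rho=1$, we also have $w^{k+1}+\upsilon^{k+1}=u^{k+1}+\upsilon^k$. Expanding the square gives
$$\|w^{k+1}+\upsilon^{k+1}\|^2\le\|w^k\|^2+\|\upsilon^k\|^2-\|u^{k+1}-w^k\|^2.\tag{13}$$

**Corollary 2.** *Let $B=b^TH^{-1}b$, let $\tau$ be given by (4), and let $K\ge1$ be an integer with $K+1>B/(\mu\tau^2)$. If $\rho>\rho_*(L_{2K},L_M)$, then ADMM-MCP converges linearly from every initial point to a $K$-sparse $\rho$-stationary point.*

**Proof:** Normalization does not change $B/\mu$. Since $\rho_*\ge\sqrt{\mu L_M}$, after normalization we have $\mu L_M\le1$. Hence $\mu\le1$ and $H^{-1}\succeq\mu I$.

Put $S_k=\|w^k\|^2+\|\upsilon^k\|^2$. For $k\ge1$, we have $b=Hw^k-\upsilon^k$, so
$$2(w^k)^T\upsilon^k=H[w^k]+H^{-1}[\upsilon^k]-B\ge\mu S_k-B.$$
By (13), $(1+\mu)S_{k+1}\le S_k+B$, and thus $\limsup S_k\le B/\mu$. Also $\|z^k\|^2\le(1-\mu)S_k+B$, so $\limsup\|z^k\|^2\le B/\mu$.

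The vector $u^{k+1}$ has at most $\|z^k\|^2/\tau^2$ nonzero entries. It is therefore eventually $K$-sparse, and Theorem 1(c) applies. $\blacksquare$

For RBF networks with $A_{ij}\ge a_0$,
$$\mu\ge2(P_\beta+\sigma_b^2)a_0^2,\qquad B=\max_w\big(2b^Tw-H[w]\big)\le\frac{2\|y\|^2}{N(1-P_\beta)}.$$
With bounded targets and the unified update, $K$ can thus be chosen independently of $M$, $N$ and $\rho$. A penalty of order $\sqrt M$ then suffices. For the exact update at fixed $\lambda,\gamma$, the required $K$ grows with $\rho$, and Corollary 2 may give only the range $\rho>L_M$.

### C. General convex losses

Let $D(x,x')=\psi(x)-\psi(x')-\nabla\psi(x')^T(x-x')$.

**Theorem 2.** *Let $\psi$ be convex with $L$-Lipschitz gradient. Suppose that $D(x+v,x)\le\frac\ell2\|v\|^2$ for all $x$ and all $2K$-sparse $v$, where $0<\ell\le L$. Suppose that the domain of $g$ consists of $K$-sparse vectors and that $F$ has bounded sublevel sets. If*
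$$\rho^2>3\ell\rho+2\ell L,\tag{14}$$
*then the conclusions of Theorem 1(a) hold. For ADMM-HT with strictly convex $\psi$, the whole sequence converges. Condition (14) holds whenever $\rho>\rho_*+3\ell$.*

**Proof:** Choose $L'>L$ with $3\ell+2\ell L'<1$. We use the identity
$$D(x'',x')=D(x'',x)+D(x,x')+(\nabla\psi(x)-\nabla\psi(x'))^T(x''-x).\tag{15}$$
Take $x''=x-v$ and use $D\ge0$. For $2K$-sparse $v$, this gives
$$(\nabla\psi(x)-\nabla\psi(x'))^Tv\le D(x,x')+\tfrac\ell2\|v\|^2.\tag{16}$$

Equation (5) still holds. For $k\ge2$, put
$$e=u^{k+1}-u^k,\qquad r=u^k-w^k=\nabla\psi(w^k)-\nabla\psi(w^{k-1}),$$
and $T=D(u^{k+1},w^k)-D(u^k,w^k)$. The $u$-update gives
$$F(u^{k+1})-F(u^k)\le T-\tfrac12\|e\|^2-r^Te.$$
Use (15), then (16) with $v=L'e$, and then $D(u^k,w^k)\le\frac L2\|r\|^2$. This yields
$$T\le\tfrac12\ell(1+L')\|e\|^2+\tfrac{L}{2L'}\|r\|^2.$$
Equations (16) and (15) also give
$$-r^Te\le D(w^k,w^{k-1})+\tfrac\ell2\|e\|^2,$$
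$$D(u^k,w^{k-1})=D(u^k,w^k)+D(w^k,w^{k-1})+\|r\|^2.$$
Therefore $W_k=F(u^k)+D(u^k,w^{k-1})$ satisfies
$$W_{k+1}-W_k\le-\tfrac12(1-3\ell-2\ell L')\|e\|^2-(1-L/L')\|r\|^2.$$
Since $W_k\ge F(u^k)$, the iterates are bounded and $e,r\to0$. Stationarity follows as in Proposition 4.

For HT, each stationary point minimizes $\psi$ on a coordinate subspace. Strict convexity leaves finitely many such points. A bounded sequence with vanishing steps and finitely many limit points converges.

Finally, in the original scaling, $\rho>\rho_*+3\ell$ implies $\rho(\rho-3\ell)>(\rho_*+\ell)\rho_*=2\ell L$. $\blacksquare$

## V. Sharpness Results

### A. The exact threshold

**Theorem 3.** *Let $K\ge2$, $0<\ell\le L$ and $0<\rho<\rho_*(\ell,L)$. There are a dimension $M$, a matrix $H\succ0$ with $L_{2K}\le\ell$ and $L_M=L$, and a finite set of $2$-sparse vectors with indicator $g$, such that (3) with $b=0$ has a nonconstant periodic orbit. Every subproblem along the orbit has a unique solution.*

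**Proof:** After normalization, $\ell(2L-1)>1$, which implies $L>1$. Choose
$$\frac1{2L-1}<\alpha<\min\{\ell,1/L\}.$$
Then $\chi=\alpha(L-1)/(1-\alpha)$ lies in $(1/2,1)$.

Choose an integer $J$ with $\alpha+2KL/J<\ell$. Let $p=(p_0,\dots,p_J)$ be a unit vector with $p_0^2=\alpha/L$ and all other entries equal. For small $\delta>0$, put
$$G=\delta I+(L-\delta)pp^T,\qquad H=G\oplus G.$$
Then $L_M=L$, and the Cauchy–Schwarz inequality gives $L_{2K}\le\delta+\alpha+2KL/J\le\ell$.

Identify $\mathbb R^{2(J+1)}$ with $\mathbb C^{J+1}$, so that $H$ acts as $G$. Let $e_0$ be the first coordinate vector, $\omega=2\pi/n$ and $\zeta=e^{i\omega}$. Let $g$ be the indicator of $\{\zeta^je_0:0\le j<n\}$. These points are $2$-sparse as real vectors. Define
$$u^k=\zeta^ke_0,\qquad w^k=\zeta^k\big(I+(1-\zeta^{-1})G\big)^{-1}e_0,\qquad\upsilon^k=Gw^k.$$
Since $(I+G)w^{k+1}=u^{k+1}+Gw^k$, the last two updates in (3) hold.

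It remains to check the projection. The first coordinate of $z^k=(I-G)w^k$ is $\zeta^kZ$, where
$$Z=\Big(1-\frac\alpha L\Big)f(\delta)+\frac\alpha Lf(L),\qquad f(h)=\frac{1-h}{1+h(1-e^{-i\omega})}.$$
At $\delta=0$, we have $Z=1-\alpha+i\alpha(L-1)\omega+O(\omega^2)$, so $\arg Z=\chi\omega+O(\omega^2)$. Fix $n$ large enough that $Z\ne0$ and $\omega/2<\arg Z<3\omega/2$. These conditions persist for small $\delta>0$. The unique feasible point nearest to $z^k$ is then $\zeta^{k+1}e_0=u^{k+1}$. $\blacksquare$

For $K\ge2$ and $\ell<L$, Theorems 1 and 3 give a complete answer. Consider all problems (1) with these eigenvalue bounds and a semi-algebraic $g$ with $K$-sparse domain. ADMM converges on all of them, from every initial point, **if and only if $\rho\ge\rho_*(\ell,L)$**.

### B. Failure of ADMM-HT on RBF networks

The preceding example uses quantized weights. The next uses plain hard thresholding, an RBF training set, and the zero initial point.

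**Theorem 4.** *Let $M\ge64K$ be a multiple of $K$, and let $0<\rho\le\frac12\sqrt{KM}$. Take the standard basis vectors of $\mathbb R^M$ as both inputs and candidate centers, with targets $y=(\mathbf 1_K,-\mathbf 1_K,0)$. Start ADMM-HT at $w^0=\upsilon^0=0$, and break ties in favor of smaller indices. If $1/s$ and $P_\beta+\sigma_b^2$ are positive and sufficiently small, then $u^k$ does not converge.*

**Proof:** We show that the selected centers switch between two groups infinitely often.

*Step 1: Reduction to blocks.* Here $A=(1-t)I+t\mathbf 1\mathbf 1^T$ with $t=e^{-2/s}$, so $b$ is a positive multiple of $y$. Scaling $b$ by a positive constant scales the whole trajectory. After normalization, we may thus take $b=y$.

Using the original value of $\rho$, put $\kappa=2K/\rho$ and $\Lambda=2M/\rho$. Then
$$\kappa\Lambda\ge16,\qquad\Lambda\ge64\kappa,\qquad\Lambda\ge32.\tag{17}$$
The normalized Hessian has the form $h_1I+h_2\mathbf 1\mathbf 1^T$. It tends to $H_0=(\kappa/K)\mathbf 1\mathbf 1^T$ as $1/s,P_\beta,\sigma_b^2\to0$.

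Split the indices into consecutive blocks of size $K$. By induction, all iterates are constant on each block, and hard thresholding keeps one whole block. Let $j_k$ be the block kept in $u^k$, and let $\xi_k$ be its common value. Say that a *reversal* occurs at $k\ge2$ if
$$(j_k,j_{k+1})=(1,2),\quad\xi_k\ge0,\quad\xi_{k+1}\le-1,$$
or
$$(j_k,j_{k+1})=(2,1),\quad\xi_k\le0,\quad\xi_{k+1}\ge1.$$
Call it *strict* if both inequalities are strict. At a reversal, $\|u^{k+1}-u^k\|\ge\sqrt K$. It suffices to find infinitely many reversals.

*Step 2: A uniform bound.* Put $a^k=w^k+\upsilon^k=(I+H)w^k-b$ for $k\ge1$. By (13),
$$\|a^{k+1}\|^2\le\|a^k\|^2-2H[w^k]-\|u^{k+1}-w^k\|^2+2b^Tw^k.$$
When $u$ ranges over multiples of one block indicator, the form $2H_0[w]+\|u-w\|^2$ is positive definite in $(u,w)$. This remains true uniformly for $H$ near $H_0$. Hence $\|a^{k+1}\|^2\le(1-c)\|a^k\|^2+C$, with uniform constants $c\in(0,1)$ and $C$. Since $a^1=0$, the trajectories are bounded uniformly in $k$ and in $H$ near $H_0$.

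*Step 3: The limiting system.* In Steps 3 and 4, take $H=H_0$ and allow any choice among tied blocks. Define $p_k$ by $p_k\mathbf 1=H_0(2w^k-w^{k-1})$. We have $H_0^2=\Lambda H_0$ and $H_0u^k=\kappa\xi_k\mathbf 1$. For $k\ge2$, (5) and (6) therefore give
$$z^k=u^k+b-p_k\mathbf 1,\qquad(1+\Lambda)p_{k+1}=\Lambda p_k+\kappa(2\xi_{k+1}-\xi_k).\tag{18}$$
We claim that if
$$j_n=1,\qquad\xi_n>0,\qquad p_n\le1/16,\tag{19}$$
then a strict reversal occurs at some $k\ge n$.

Suppose $j_k=1$ and $\xi_k>0$. The values of $z^k$ are $\xi_k+1-p_k$ on block 1, $-1-p_k$ on block 2, and $-p_k$ elsewhere.

- If $p_k\le0$, block 1 is selected and its value is positive.
- If $p_k>0$, only block 1 or block 2 can be selected. Selecting block 2 is a strict reversal. Selecting block 1 requires $|\xi_k+1-p_k|\ge1+p_k$, which forces its value to be positive.

If the claim fails, then $\xi_{k+1}=\xi_k+1-p_k>0$ for all $k\ge n$. With $\nu=\Lambda-\kappa$, (18) becomes
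$$(1+\Lambda)\xi_{k+2}-(1+2\nu)\xi_{k+1}+\nu\xi_k=1.$$
Its characteristic roots are $re^{\pm i\theta}$, where $0<\theta<\pi/2$ and
$$r^2=\frac\nu{1+\Lambda},\qquad\sin^2\theta=\frac{4\kappa\nu-1}{4\nu(1+\Lambda)},\qquad|1-re^{i\theta}|^2=\frac\kappa{1+\Lambda}.$$
Thus $\xi_{n+j}=1/\kappa+Rr^j\cos(j\theta+\phi)$ for some $R\ge0$ and $\phi$. Since
$$\tfrac{15}{16}\le\xi_{n+1}-\xi_n\le R\sqrt{\kappa/(1+\Lambda)},$$
we get $\kappa R\ge15/4$.

By (17),
$$\frac{1+\Lambda}\nu\le\frac{22}{21},\qquad4\kappa\nu-1\ge\frac{31}8\kappa\Lambda,\qquad\frac{1+\kappa}{\sqrt{\kappa\Lambda}}\le\frac38.$$
Using $\ln(1/r)\le(1+\kappa)/(2\nu)$ and $\theta\ge\sin\theta$, we obtain
$$\frac{\ln(1/r)}\theta\le\frac{(1+\kappa)\sqrt{(1+\Lambda)/\nu}}{\sqrt{4\kappa\nu-1}}\le\frac38\sqrt{\frac{176}{651}}<\frac15.$$
Also $\sin^2\theta\le1/64$, so $\cos(\theta/2)>0.99$.

Some integer $j\in[0,2\pi/\theta]$ puts $j\theta+\phi$ within $\theta/2$ of $\pi$ modulo $2\pi$. For this $j$, we have $r^j\ge e^{-2\pi/5}>0.28$, and so
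$$\kappa\xi_{n+j}\le1-\tfrac{15}4(0.28)(0.99)<0.$$
This contradiction proves the claim.

*Step 4: Each reversal is followed by a strict one.* Exchanging blocks 1 and 2 and changing all signs preserves the limiting system. So consider a reversal from block 2 to block 1 at time $k$.

Then $\xi_{k+1}=1-p_k\ge1$, so $p_k\le0$. Selection of block 1 gives $|\xi_k-1-p_k|\le1-p_k$, so $\xi_k\ge2p_k$. By (18),
$$(1+\Lambda)p_{k+1}\le(\Lambda-4\kappa)p_k+2\kappa\le2\kappa.$$
Thus (19) holds at $n=k+1$.

*Step 5: Return to RBF networks.* Suppose that there are parameters with $1/s,P_\beta,\sigma_b^2\to0$ whose trajectories each have finitely many reversals. Pass to a subsequence in which either none has a reversal or each has a last one. In the second case, shift time so that the last reversal occurs at $k=2$.

By Step 2 and a diagonal argument, a further subsequence converges at each index, with each label $j_k$ eventually constant. The limit is a trajectory of the limiting system.

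In the first case, the zero initial point gives $u^1=0$, $w^1=b/(1+h_1)$ and $z^1=2w^1$. The limit therefore has $j_2=1$, $\xi_2=2$ and $p_2=4\kappa/(1+\Lambda)\le1/16$. By Step 3, it has a strict reversal. In the second case, the limit has a reversal at $k=2$, and Step 4 gives a later strict reversal.

A strict reversal of the limit also occurs in all sufficiently late members of the subsequence. This is a contradiction in both cases. $\blacksquare$

In these networks, $L_{2K}\to4K$ and $L_M\to2M$. Failure at $\rho=\frac12\sqrt{KM}$ therefore occurs with $\rho/L_{2K}$ arbitrarily large. On the other side, the sufficient bound (12) tends to $4\sqrt{KM}$ as $\sigma_b^2\to0$.

## VI. Conclusion

For ADMM with sparse iterates, the penalty threshold is governed by the geometric mean of the global and restricted smoothness constants. The condition of [1], and the sharper condition $\rho>L$ of [4], can be replaced by $\rho>\frac12(\sqrt{\ell^2+8\ell L}-\ell)$. Both center selection algorithms then converge linearly, with the sparsity level for ADMM-MCP given by Corollary 2.

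This threshold is exact over regularizers with sparse domain. For ADMM-HT on RBF networks, the optimal order is $\sqrt{KM}$. The best constant for that subclass remains open: our upper and lower bounds differ by a factor that tends to $8$ at small fault levels.
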